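# Near-Optimal Multi-State Image Restoration by Bounded-Window Generalized Stack Filters for All Ferromagnetic Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the restoration of a $Q$-level image from threshold-decomposed data. The only assumption on the prior is that it is ferromagnetic, in the sense of the FKG lattice condition. The image is either decomposed into bits and sent through a binary symmetric or Gaussian channel, or sent through a Gaussian channel and decomposed on reception. We prove that a generalized stack filter reading $K$ pixels per output pixel comes within $\varepsilon$ of the Bayes-optimal mean square error, where $K$ depends only on $\varepsilon$, $Q$ and the channel. For a known channel and fixed $\varepsilon$ and $Q$, such a filter for $N$ pixels can be learned from $O(\log N)$ independent degraded images in $O(N^2\log N)$ operations. Both results follow from a structure theorem: in every ferromagnetic law on bits, a typical bit is predicted almost optimally by boundedly many others. Our bound on $K$ is of tower type.

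## I. Introduction

In the statistical mechanical treatment of image restoration, a picture is a configuration of a ferromagnet and the degraded data act on it as a random field [1]. The best restoration is obtained from the posterior marginals at the true temperature [2,3]. This estimate depends on all of the data, and it presupposes that the prior is known.

Tadaki and Inoue [4] applied this framework to $Q$-Ising images decomposed into bits by threshold division. Their best numerical results came from decomposing the data after reception. They related this procedure to the stack filters of engineering [5,6] and left two difficulties open: its theoretical basis, and the estimation of its hyper-parameters.

We address the underlying question. Can a small stack filter match Bayesian restoration, and can it be found without knowing the prior? For generalized stack filters, and the channels specified below, the answer to both is yes for every ferromagnetic prior. There is no restriction on the graph, the temperature, the number of spins in an interaction, or the number of hidden spins. Critical points and coexisting phases are included.

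The closest earlier results need geometric or quantitative assumptions. Sliding-window denoisers are asymptotically optimal for stationary sources [7]. El Alaoui and Montanari [8] proved that local estimation is nearly optimal on amenable graphs, given a little side information, and that this can fail on random regular graphs. Greedy learning of Ising models [9,10] assumes bounded degrees and couplings. For general ferromagnetic laws, Liu and Yin [11] use low-degree polynomials in auxiliary random numbers to approximate partition functions. To our knowledge, no bound on the window size was known for this class.

We borrow several tools. The sequential representation and its submodular cost come from Refs. [11–13]. Lemma 3 combines Friedgut's theorem [14] with the encoding of Graham and Grimmett [15]. Random revelation of spins follows Ref. [16], and its combination with the FKG inequality follows Ref. [17]. The new steps are the shrinking argument of Sec. IV and the partial heating of Sec. V.

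Section II gives the formulation and the results, and Sec. III collects the tools. Sections IV and V prove the structure theorem. In Sec. VI we construct and learn the filter. Section VII summarizes the results and their limits.

## II. General formulation

### A. Image restoration

The original image $\xi\in\{0,\dots,Q-1\}^N$ is drawn from a prior $P_s$. We call a law *ferromagnetic* if

$$P_s(x\vee y)\,P_s(x\wedge y)\ge P_s(x)\,P_s(y), \tag{1}$$

where $\vee$ and $\wedge$ are the pixelwise maximum and minimum. Zeros are allowed. This property is also called log-supermodularity or MTP$_2$. It holds for

$$P_s(\xi)\propto\exp\Big[-\sum_{i<j}J_{ij}(\xi_i-\xi_j)^2+\sum_i w_i(\xi_i)\Big],\qquad J_{ij}\ge0,$$

and hence for the lattice and infinite-range models of Ref. [4].

Threshold division produces the bits $\xi_{i,k}=\mathbf 1\{\xi_i\ge k\}$, $k=1,\dots,Q-1$. We consider three channels, each with independent noise.

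- **(a)** Each bit $\xi_{i,k}$ is flipped with probability $p\in(0,1/2)$.
- **(b)** Each $\tau_0\xi_{i,k}$ is received with additive Gaussian noise.
- **(c)** Each raw value $\tau_0\xi_i$ is received with additive Gaussian noise.

The gain $\tau_0$ and the noise variance are fixed and positive. The received data are denoted by $\tau$.

### B. Bayes estimation and mean square error

The error of an integer-valued restoration $\sigma(\tau)$ is

$$H_{\rm D}(\sigma)=\frac1N\sum_i E(\xi_i-\sigma_i)^2 .$$

Its minimum $H_{\rm D}^{\rm opt}$ is attained by $\sigma_i=\Omega(E[\xi_i|\tau])$, where $\Omega$ rounds to the nearest integer.

### C. Threshold division and stack filters

For channel (a), the *received bits* are the data themselves. For (b) and (c), they are obtained by comparing each received number with a fixed finite set of thresholds.

A *generalized stack filter* assigns to each pixel $i$ a set of pixels $S_i$, its window, and outputs

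$$\sigma_i=\sum_{k=1}^{Q-1}F_{i,k}(\text{received bits of the pixels in }S_i).$$

Here $F_{i,1}\ge\dots\ge F_{i,Q-1}$ are nondecreasing Boolean functions. As in Ref. [6], they may read several threshold levels. We also let them depend on the pixel.

**Theorem 1.** *Fix $\varepsilon>0$, $Q$ and one of the channels (a)–(c). There are a number $K$ and a finite set of thresholds with the following property. For every $N$ and every ferromagnetic prior, some generalized stack filter with all $|S_i|\le K$ satisfies $H_{\rm D}\le H_{\rm D}^{\rm opt}+\varepsilon$.*

**Theorem 2.** *In the same setting, suppose that the channel is known and the prior is not. With probability at least $1-\delta$, such a filter, with a larger $K$, can be found from $m=O(\log(2N/\delta))$ independent degraded images in $O(N^2m)$ operations. The constants depend only on $\varepsilon$, $Q$ and the channel.*

Both theorems rest on the following statement about bits. For $X\in\{0,1\}^V$, write $p_v=E[X_v|X_{V\setminus v}]$ and $\operatorname{Av}_v=|V|^{-1}\sum_{v\in V}$.

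**Theorem 3.** *For every $\varepsilon>0$ there is $K(\varepsilon)$ such that every ferromagnetic law on $\{0,1\}^V$, with $V$ finite, admits sets $S_v\subset V\setminus v$ with $|S_v|\le K(\varepsilon)$ and*

$$\operatorname{Av}_vE\big(p_v-E[X_v|X_{S_v}]\big)^2\le\varepsilon .$$

## III. Sequential representation of ferromagnetic bits

In Secs. III–V, $X$ has a ferromagnetic law $\mu$ on $\{0,1\}^V$, and $N=|V|$. We write $|x|=\sum_vx_v$, $\mu_S$ for a marginal, and $\rho(f)$ for the mean of $f$ under a law $\rho$. Entropy and relative entropy are $H$ and $D$. Applied to numbers, they refer to Bernoulli laws.

### A. Correlation inequalities and random orders

The following facts hold for densities satisfying Eq. (1) on a product of totally ordered sets [18]. Marginals and conditionals are ferromagnetic. Increasing functions are positively correlated (the FKG inequality). Conditional laws increase stochastically with the values conditioned on.

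The law of total covariance therefore gives, for increasing $f,g$ and $S\subset S'$,

$$0\le E\operatorname{Cov}(f,g|X_{S'})\le E\operatorname{Cov}(f,g|X_S). \tag{2}$$

Revealing a bit $X_u$ lowers the conditional variance of $X_v$ by $\operatorname{Cov}(X_v,X_u)^2/\operatorname{Var}X_u\le\operatorname{Cov}(X_v,X_u)$. Revealing bits one at a time, we obtain

$$E\big(E[X_v|X_{S\cup T}]-E[X_v|X_S]\big)^2\le\sum_{u\in T\setminus S}E\operatorname{Cov}(X_v,X_u|X_S). \tag{3}$$

Call $\mu$ *$\gamma$-regular* if it is positive and $\gamma\le p_v\le1-\gamma$ for all $v$. Marginals and conditionals inherit this property. We assume regularity until Sec. V E, and $C$ denotes constants depending only on $\gamma$.

Let $u_1,\dots,u_N$ be a uniformly random order of $V$, and let $R_n=\{u_1,\dots,u_n\}$. We write $x[n]=x_{R_n}$ and

$$M_v(x[n])=E[X_v\mid X[n]=x[n]],\qquad M_v(n)=M_v(X[n]).$$

For each order, $M_v(n)$ is a martingale in $n$.

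**Lemma 1.** *Let $R$ be a uniformly random $n$-subset of $V$, let $a\in[0,1]^V$ be fixed, and let $\rho$ be a random law that may depend on $R$. Then*

$$\Big|E\Big[\operatorname{Av}_va_v\rho(X_v)-\frac1n\sum_{v\in R}a_v\rho(X_v)\Big]\Big|\le\sqrt{\frac{E\,D(\rho\|\mu)}{2n}} .$$

*Moreover, $E\operatorname{Var}(|X|\mid X_R)\le N^2/n$.*

*Proof.* For fixed $x$, let $\Delta$ be the population mean of $a_vx_v$ minus its mean over $R$. Hoeffding's bound for sampling without replacement [19] is $E_Re^{\lambda\Delta}\le e^{\lambda^2/8n}$. Insert it into the entropy inequality

$$\lambda\rho(\Delta)\le D(\rho\|\mu)+\log\mu(e^{\lambda\Delta}) \tag{4}$$

and optimize over $\lambda$ of either sign. For the second claim, estimate $|X|$ by $N/n$ times its sum over $R$. ∎

### B. Threshold processes

Fix the order, and let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. A *threshold process* is a configuration $z_{u_l}=\mathbf 1\{U_l\le q_l\}$ in which $q_l\in[0,1]$ depends only on $U_1,\dots,U_{l-1}$. Maxima and minima of such processes are formed by taking maxima and minima of their thresholds. The *cost* of $z$ relative to a law $\nu$ is

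$$\mathcal C_\nu(z)=\sum_lE\,D\big(q_l\,\big\|\,\nu(X_{u_l}=1\mid z[l-1])\big)=-E\log\nu(z)-\sum_lE\,H(q_l). \tag{5}$$

**Lemma 2.** *We have $\mathcal C_\nu(z)\ge D(\text{law of }z\,\|\,\nu)$, and*

$$\mathcal C_\mu(z\vee z')+\mathcal C_\mu(z\wedge z')\le\mathcal C_\mu(z)+\mathcal C_\mu(z').$$

*Proof.* Conditioning on $U_1,\dots,U_{l-1}$ instead of $z[l-1]$ lowers entropy, so $H(z)\ge\sum_lEH(q_l)$. This is the first claim. In the second, the terms $H(q_l)$ cancel and Eq. (1) remains. ∎

For a configuration $w$ on $R_n$, let $x^w$ equal $w$ on $R_n$ and use the conditional probabilities of $\mu$ as thresholds afterwards. Its law is $\mu(\cdot|w)$, and

$$\mathcal C_\mu(x^w)=-\log\mu_{R_n}(w)\le Cn .$$

### C. Bits of bounded susceptibility

**Lemma 3.** *Suppose $\sum_u\operatorname{Cov}(X_v,X_u)\le\chi$, and let $0<\eta<1$. There is $S\subset V\setminus v$ with $|S|\le e^{C(1+\chi)/\eta}$ and $E(p_v-E[X_v|X_S])^2\le\eta$.*

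*Proof.* We use Friedgut's theorem in the following form [14]. Let $F$ be a Boolean function of independent fair bits, with total influence at most $I\ge1$. If $J$ contains all bits of influence at least $e^{-C_0I/\eta}$, then $E\operatorname{Var}(F|\text{bits in }J)\le\eta$. The constant $C_0$ is absolute, and the proof applies to countably many bits.

Put $I=2+2\chi/[\gamma(1-\gamma)]$ and

$$S=\{u\ne v:\ \operatorname{Cov}(X_v,X_u)\ge\gamma(1-\gamma)e^{-C_0I/\eta}\}.$$

This set has the stated size. Sample $\mu$ by a threshold process with $S$ first and $v$ last, and let $F(U)$ be the value at $v$.

The function $F$ is monotone. For $u\ne v$, the probability that it is nonconstant in the uniform variable attached to $u$ is

$$I_u=E\,\frac{\operatorname{Cov}(X_v,X_u|\text{earlier bits})}{\operatorname{Var}(X_u|\text{earlier bits})}\le\frac{\operatorname{Cov}(X_v,X_u)}{\gamma(1-\gamma)},$$

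by Eq. (2). The $d$th binary digit of that variable has influence at most $2^{1-d}I_u$. The total influence is thus at most $I$, and $E\operatorname{Var}(F|U_S,U_v)\le\eta$.

Averaging $F$ over $U_v$ gives $p_v$, so $E\operatorname{Var}(p_v|U_S)\le\eta$. Given $U_S$, the sample has law $\mu(\cdot|X_S)$. ∎

## IV. Analysis of information of low entropy

The susceptibility is unbounded in general, because the phase of the image may fluctuate on arbitrarily many scales. We first show that any information of low entropy can be matched by a bounded window.

**Proposition 1.** *For each $\eta>0$ there are $\delta_*>0$ and $K_*$, depending only on $\eta$ and $\gamma$, with the following property. If $W$ is defined jointly with $X$ and $H(W)\le\delta_*N$, then there are $S_v\subset V\setminus v$ with $|S_v|\le K_*$ and*

$$\operatorname{Av}_vE\operatorname{Var}(X_v|X_{S_v})\le\operatorname{Av}_vE\operatorname{Var}(X_v|W)+\eta .$$

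### A. Reduction to smaller sets of bits

We apply threshold division to the conditional mean. For $\ell\in[0,1]$, put

$$G_v(W)=E\big(E[X_v|W]-\ell\big)_+=\max_{0\le d(W)\le1}E\big[(X_v-\ell)\,d(W)\big].$$

This gain increases with the information available. By Pinsker's inequality,

$$G_v(X_S)\ge G_v(W)-\sqrt{I(X_v;W|X_S)}, \tag{6}$$

where $I(\cdot\,;\cdot|\cdot)$ is conditional mutual information.

**Lemma 4.** *Fix $\ell$, and let the integer $k_0$ be sufficiently large in terms of $\gamma$. Suppose that $P\subset V$ has size $2^L$, with $L\ge k_0^{16}$ an integer, and that $H(W)\le2^{-2k_0^{16}}|P|$. Then there are an integer $k\in[k_0,L^{1/16}]$, a set $P'\subset P$ and a variable $W'$ such that*

$$|P'|\ge2^{k^{16}/2},\qquad H(W')\le2^{40k^{15}},\qquad G_v(W')\ge G_v(W)-4/k_0\quad(v\in P').$$

*Proof of Proposition 1.* Fix $\ell$ and a large integer $k_*$. We claim that every set $P$ whose size is a power of two and which satisfies $H(W)\le2^{-2k_*^{16}}|P|$ contains a bit $v$ with

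$$G_v(X_S)\ge G_v(W)-13/k_*\quad\text{for some }S\not\ni v\text{ with }|S|\le2^{3k_*^{16}}. \tag{7}$$

If $|P|>2^{3k_*^{16}}$, apply Lemma 4 with $k_0=k_*$. Put $k'=\lceil k^{31/32}\rceil$ and keep $2^{3k'^{16}}$ elements of $P'$. This set and $W'$ satisfy the size and entropy hypotheses of the lemma with parameter $k'$. Repeat as long as the new parameter is at least $k_*$.

From the second round on we have $k\le2k_0$, so the parameter at least halves in each round. The total loss of gain is therefore at most $12/k_*$.

We end with at most $2^{3k_*^{16}}$ bits, and with a variable whose entropy is at most $k_*^{-2}$ times their number. This is also the situation if $P$ was small to begin with. By the chain rule, some bit has conditional information at most $k_*^{-2}$ about that variable, given the preceding bits. Equation (6) then proves Eq. (7).

Apply the claim to subsets of the bits for which Eq. (7) fails. If $\delta_*$ is small enough, these bits form a fraction at most $k_*^{-2}$ of $V$. Do this for $\ell=0,1/k_*,\dots,1$ and take the union of the windows. The gain is 1-Lipschitz in $\ell$, and

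$$2\int_0^1G_v(W)\,d\ell=E\big[E[X_v|W]^2\big].$$

The average excess variance is therefore $O(1/k_*)$. ∎

### B. Proof of Lemma 4

Replace $\mu$ by its marginal on $P$, so that $N=2^L$. We shall build an increasing chain of reference samples in which many bits cross the level $\ell$ at the same step, although few sampled bits change. The values of these few bits will form $W'$.

**Step 1: choice of scales.** Put $k_1=\lfloor L^{1/16}\rfloor$, and $n_k=N2^{-k^{16}}$ for $k\le k_1$. For a given order, write $G_v(n)=G_v(X[n])$.

By the chain rule, some $i<n_{k_0}$ satisfies $\operatorname{Av}_vE\,I(X_v;W|X[i])\le H(W)/n_{k_0}$. By Eq. (6), at least half of the pairs ($v$, order) then have $G_v(n_{k_0})\ge G_v(W)-1/k_0$.

For such a pair, let $k(v)$ be the least $k\in[k_0,k_1)$ with $G_v(n_k)-G_v(n_{k+1})\ge k^{-2}$. Put $k(v)=k_1$ if there is none. Summing the smaller increments gives

$$G_v(n_{k(v)})\ge G_v(W)-3/k_0. \tag{8}$$

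Since $\sum_{k\ge k_0}k^{-2}<1/2$, we can fix $k$ such that $A=\{v:k(v)=k\}$ satisfies $E|A|\ge\alpha N$, where $\alpha=k^{-2}$.

If $k=k_1$, choose an order with $|A|\ge\alpha N$. Then $P'=A$ and $W'=X[n_k]$ suffice, because $n_k\le2^{(k+1)^{16}-k^{16}}$.

Assume now that $k<k_1$. The range from $n_k$ to $n_{k-1}$ contains $k^{13}$ consecutive intervals with endpoint ratio $2^k$. By orthogonality of martingale increments, one of them, $[m,m']$ with $m'=2^km$, satisfies

$$\operatorname{Av}_vE\big(M_v(m')-M_v(m)\big)^2\le k^{-13}. \tag{9}$$

For $v\in A$ we have $G_v(m)-G_v(n_{k+1})\ge\alpha$.

**Step 2: a doubling of the sample that affects the decision.** Let $j$ be an independent uniform integer in $[m'/2,m')$. Put $\omega=(\text{order},j,U)$, and let $\mathcal F_l$ be generated by the order, $j$ and $U_1,\dots,U_l$.

Let $Y=X[m]$, with $X$ independent of $\omega$, and let $E_Y$ average over $Y$ alone. Define

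$$\phi_v=\mathbf 1\big\{v\in A,\ \ E_Y|M_v(x^Y[j])-M_v(Y)|\le\alpha\big\}.$$

This indicator does not depend on $U_1,\dots,U_m$.

Let $r$ rise linearly from 0 to 1 on $[\ell,\ell+\alpha/2]$ and be constant outside this interval. Let $x^0$ be the threshold process that samples $\mu$, and put $\Gamma_v=\phi_v\,r(M_v(x^0[j]))$.

We have $(x-\ell)r(x)\ge(x-\ell)_+-\alpha/2$. On the other hand, an $\mathcal F_{n_{k+1}}$-measurable decision has gain at most $G_v(n_{k+1})$. Hence, for a given order and $v\in A$,

$$E\big|r(M_v(x^0[m]))-E[\Gamma_v|\mathcal F_{n_{k+1}}]\big|\ge\alpha/2 .$$

By Eq. (9) and Markov's inequality,

$$\operatorname{Av}_vE\,\mathbf 1_{v\in A}\big|\Gamma_v-r(M_v(x^0[m]))\big|\le(3/\alpha)k^{-13/2}.$$

It follows that $\operatorname{Av}_vE\big|E[\Gamma_v|\mathcal F_m]-E[\Gamma_v|\mathcal F_{n_{k+1}}]\big|\ge k^{-4}/4$. There are at most $k^{16}$ doublings between $n_{k+1}$ and $m$. Thus some $n\in[n_{k+1},m/2]$ satisfies

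$$\operatorname{Av}_vE\big|E[\Gamma_v|\mathcal F_{2n}]-E[\Gamma_v|\mathcal F_n]\big|\ge k^{-20}/4. \tag{10}$$

**Step 3: a chain with many jumps.** Put $N'=N/n$ and $t_*=k^{-46}/N'$. For $0\le t\le t_*$, let $\mu^t\propto\mu\,e^{t|x|}$, with conditional means $M_v^t$. This law is ferromagnetic and $\gamma/3$-regular.

Let $x^t$ use the thresholds of $\mu$ for the first $n$ steps and those of $\mu^t$ afterwards. Its thresholds and values increase with $t$. Put $\Gamma_v^t=\phi_v\,r(M_v^t(x^t[j]))$.

The law of $x^t$ has density at most $e^{tN}$ with respect to $\mu$, and $x^t[n]=x^0[n]$. Lemma 1 gives

$$\operatorname{Av}_vE\big|M_v^t(x^t[j])-M_v(x^0[j])\big|=\operatorname{Av}_vE(x_v^t-x_v^0)\le k^{-23}.$$

So Eq. (10) holds for every $\Gamma^t$, with right side $k^{-21}$.

For $l\in(n,2n]$, force the $l$th bit of $x^t$ to be 1 or 0 and continue with the same later uniforms. Given $\mathcal F_{l-1}$, let $J_{v,l}\ge0$ be the expected difference in $\Gamma_v^t$, and let $\chi_l$ be the expected difference in $|x^t|$. Since $M_v^t$ is a martingale and $r$ is $2/\alpha$-Lipschitz,

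$$\sum_vJ_{v,l}\le2\chi_l/\alpha. \tag{11}$$

Take the grid $t_i=it_*/I$, $0\le i\le I$, where $I$ will be as large as needed. Let $\mathbb E$ include averages over $t\in\{t_0,\dots,t_{I-1}\}$ and $l\in(n,2n]$.

The $l$th martingale increment of $\Gamma_v^t$ has conditional variance at most $J_{v,l}^2$. That of $|x^t|$ has conditional variance at least $\chi_l^2/C$. Also,

$$\int_0^{t_*}\operatorname{Var}_{\mu^t}\big(|X|\,\big|\,X[n]=x^0[n]\big)\,dt\le N,$$

because the integrand is the derivative of the conditional mean. For large $I$ we therefore have

$$\mathbb E\sum_vJ_{v,l}^2\ge k^{-42}N',\qquad\mathbb E\chi_l^2\le Ck^{46}N'^2 .$$

Put $\beta=k^{-68}$ and $s_l=\#\{v:J_{v,l}\ge\beta\}$. By Eq. (11),

$$\sum_vJ_{v,l}^2\le s_l+2\beta\chi_l/\alpha,\qquad s_l\le2\chi_l/(\alpha\beta).$$

Hence $\mathbb Es_l\ge k^{-42}N'/2$ and $\mathbb Es_l^2\le k^CN'^2$. By the Paley–Zygmund inequality, with probability at least $k^{-C}$,

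$$s_l\ge k^{-42}N'/4,\quad\text{and consequently}\quad\chi_l\ge k^{-C}N'. \tag{12}$$

Write $z^i=x^{t_i}$ and $m_v^i=M_v^{t_i}(z^i[j])$, and define

$$P_i=\{v:\ \phi_v=1,\ \ r(m_v^i)-r(m_v^{i-1})\ge\beta/2\}.$$

Call step $i$ *good* if $|P_i|\ge\beta k^{-42}N'/16$. We claim that

$$E\,\#\{\text{good steps}\}\ge k^{-C}n. \tag{13}$$

Suppose that Eq. (12) holds at $(t_{i-1},l)$. With the earlier bits fixed, the $l$th threshold $q$ has derivative $q(1-q)\chi_l$ in $t$. So, with conditional probability at least $k^{-C}N't_*/I$, the variable $U_l$ lies between the values of this threshold at $t_{i-1}$ and $t_i$. In that case $z^{i-1}$ is the process forced to 0, and $z^i$ dominates the process forced to 1.

Each of the $s_l$ bits has probability at least $\beta/2$ of a difference at least $\beta/2$ in $\Gamma_v^{t_{i-1}}$ between the two forced processes. Hence at least $\beta s_l/4$ bits have such a difference, with probability at least $\beta/4$. This event is conditionally independent of $U_l$, and together with the preceding one it makes step $i$ good.

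For fixed $i$, the events belonging to different $l$ overlap with probability $O(I^{-2})$ as $I\to\infty$. Summing over $i$ and $l$, and using $N't_*=k^{-46}$, proves Eq. (13).

**Step 4: inserting the data into the chain.** Define

$$y^i=z^{i-1}\vee(x^Y\wedge z^i).$$

Condition on the order, $Y$ and $U_1,\dots,U_n$, and let $\nu_i=\mu^{t_i}(\cdot|x^0[n])$. Then $\mathcal C_{\nu_i}(z^i)=0$. For processes equal to $x^0$ on $R_n$, the cost $\mathcal C_{\nu_i}(z)$ differs from $\mathcal C_\mu(z)-t_iE|z|$ by a constant. Since $y^i\ge z^{i-1}$, Lemma 2 gives

$$\mathcal C_{\nu_{i-1}}(y^i)\le\mathcal C_\mu(y^i)-\mathcal C_\mu(z^{i-1})\le\mathcal C_\mu(x^Y\wedge z^i)-\mathcal C_\mu(x^Y\wedge z^{i-1}).$$

The right side telescopes. Using Lemma 2 again, and the fact that costs are nonnegative,

$$\sum_i\mathcal C_{\nu_{i-1}}(y^i)\le\mathcal C_\mu(x^Y)+\mathcal C_\mu(z^I)\le Cm+Cn+t_*N\le Cm. \tag{14}$$

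Put

$$e_{i,v}=M_v^{t_{i-1}}(y^i[j])-\operatorname{median}\big(m_v^{i-1},\,M_v(x^Y[j]),\,m_v^i\big).$$

This vanishes for $v\in R_j$. For $v=u_{j+1}$, the median is the next threshold of $y^i$, and this bit is uniform outside $R_j$. Apply Pinsker's inequality to the terms of Eq. (5), and average Eq. (14) over the order and $j$. The result is

$$\sum_i\sum_vE\,e_{i,v}^2\le CNm/m'=C2^{-k}N. \tag{15}$$

**Step 5: selection of one step.** Let $c_i$ count the bits in $R_j$ at which $z^{i-1}$ and $z^i$ differ. By monotonicity, $\sum_ic_i\le m'$. By this bound and Eq. (15), the expected number of steps violating either of

$$c_i\le2^{k/2}m'/n,\qquad\sum_vE_Ye_{i,v}^2\le2^{-k/2}N' \tag{16}$$

is at most $C2^{-k/2}n$. By Eq. (13), we can fix $\omega$ and a good step $i$ satisfying both.

Set $W'=y^i[j]$. It is now a function of $Y$ with at most $2^{c_i}$ values, so $H(W')\le2^{40k^{15}}$. Let $P'$ consist of those $v\in P_i$ for which $\Pr_Y(|e_{i,v}|\ge\alpha\beta/8)\le\alpha$. By Eq. (16),

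$$|P'|\ge|P_i|/2\ge2^{k^{16}/2}.$$

For $v\in P'$, the interval $[m_v^{i-1},m_v^i]\cap[\ell,\ell+\alpha/2]$ has length at least $\alpha\beta/4$. Let $d_v(W')$ be the indicator that $M_v^{t_{i-1}}(W')$ exceeds its midpoint.

Suppose that $|e_{i,v}|<\alpha\beta/8$. Then $d_v=1$ implies $M_v(x^Y[j])\ge\ell$, and $d_v=0$ implies $M_v(x^Y[j])\le\ell+\alpha/2$. Since $\phi_v=1$,

$$G_v(W')\ge E_Y\big[(M_v(Y)-\ell)d_v\big]\ge G_v(m)-\alpha/2-2\alpha-\alpha .$$

Together with Eq. (8), this proves Lemma 4. ∎

## V. Analysis of a partially heated model

Revealing a sparse sample makes the susceptibility bounded, so that Lemma 3 applies. The predictor obtained in this way depends on the sample, however, and the sample has to be removed. We do this by heating the marginal law of the sample.

### A. Scales and reference states

Fix a small $\varepsilon$, put $\eta=\varepsilon^{12}$, and take $\delta_*$ and $K_*$ from Proposition 1. For $\delta>0$, let $K_T(\delta)$ be $2/\varepsilon$ times the size bound of Lemma 3 with $\chi=1/(\eta^2\delta)$. Define

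$$\kappa(\delta)=\frac{\eta}{(K_T(\delta)+1)\log(1/\gamma)},\qquad\delta_1=\frac\eta2,\qquad\delta_{i+1}=\frac{\delta_i}4\min\{\eta\kappa(\delta_i),\delta_*\}.$$

We use only the first $\lceil1/\eta\rceil+1$ terms. We may assume that $N$ exceeds all their reciprocals, since otherwise $S_v=V\setminus v$ is a bounded window.

By orthogonality of martingale increments, for some $i$ the numbers $n=\lceil\delta_iN\rceil$ and $n_0=\lceil\delta_{i+1}N\rceil$ satisfy

$$\operatorname{Av}_vE\big(M_v(n)-M_v(n_0)\big)^2\le\eta. \tag{17}$$

Write $\delta=\delta_i$, $\kappa=\kappa(\delta)$, $R=R_n$, $W=X[n_0]$ and $\theta_v=M_v(W)$. Note that $n\le\eta N$ and $n_0\le\eta\kappa n$.

*The numbers $\theta_v$ can be estimated from bounded windows.* Apply Proposition 1 to $W$ and the marginal on $R\setminus R_{n_0}$. For $v$ in this set, let $\hat\theta_v$ be the resulting conditional mean, and let $\theta_v^*=E[X_v|X_{R\setminus v}]$. Both $\theta_v$ and $\hat\theta_v$ are conditional expectations of $\theta_v^*$.

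On average over $v$ and the order, Eq. (17) gives $E(\theta_v^*-\theta_v)^2\le2\eta$. Proposition 1 then gives $E(\theta_v^*-\hat\theta_v)^2\le3\eta$. Given $R_{n_0}$, a uniform element of $R\setminus R_{n_0}$ is uniform outside $R_{n_0}$. So we can choose, for every $v$, a $[0,1]$-valued function $\hat\theta_v$ of at most $K_*$ bits other than $v$, with

$$\operatorname{Av}_vE|\hat\theta_v-\theta_v|\le C\sqrt\eta. \tag{18}$$

*Selection of references.* We use the following device twice. Divide $[0,1]$ into at most $2/\varepsilon$ cells by a grid of spacing $\varepsilon$ with an independent uniform shift. Let $W'$ be an independent copy of $W$ given the order, and let $\theta_v'=M_v(W')$.

Put $a_v=\varepsilon^2/\pi$ if $\theta_v$ and $\theta_v'$ lie in the same cell and this cell has probability $\pi\ge\varepsilon^2$ under the law of $\theta_v$. Otherwise put $a_v=0$. Then

$$0\le a_v\le1,\qquad E\,a_v|\theta_v-\theta_v'|\le\varepsilon^3 .$$

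Let $e_v(W,W')\in[0,1]$ be any errors, where $W'$ may be accompanied by independent randomness. For each $v$ and each cell, choose the reference $W'$ that minimizes the mean error on that cell. The cells of probability below $\varepsilon^2$ have total probability at most $2\varepsilon$. Therefore

$$\operatorname{Av}_vE\,e_v(W,\text{reference for the cell of }\theta_v)\le2\varepsilon+\varepsilon^{-2}\operatorname{Av}_vE\,a_ve_v(W,W'). \tag{19}$$

### B. Windows that do not depend on the sampled values

We claim that there are sets $T_v\not\ni v$, depending only on the order and the grid, with $|T_v|\le K_T(\delta)$ and

$$\operatorname{Av}_vE(p_v-g_v)^2\le C\varepsilon,\qquad g_v=E[X_v|X_{R\cup T_v}]. \tag{20}$$

The bits in $R$ contribute at most $\eta$, so we consider $v\notin R$.

Let $n_1=\lceil\eta n\rceil$, and let $W_1,W_1'$ be independent copies of $X[n_1]$ given the order. By Lemma 1, the susceptibility of $v$ under $\mu(\cdot|W_1')$ exceeds $1/(\eta^2\delta)$ with average probability at most $\eta$. Outside that event, let $T=T_v(W_1')$ be given by Lemma 3. On that event, let $T=\emptyset$.

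By Lemma 2, the maximum and the minimum of $x^{W_1}$ and $x^{W_1'}$ have cost at most $Cn_1$. Apply Pinsker's inequality to the terms of Eq. (5). For some $j\in[n/2,n)$, the configurations $w=x^{W_1}[j]$ and $w'=x^{W_1'}[j]$ then satisfy

$$M_v(w\vee w')-M_v(w\wedge w')\le|M_v(w)-M_v(w')|+\zeta_v,$$

where $\zeta_v\ge0$ and $\operatorname{Av}_vE\zeta_v\le C\sqrt\eta$. By Eq. (17), we may replace $|M_v(w)-M_v(w')|$ by $|M_v(W_1)-M_v(W_1')|$ and keep such a bound on $\zeta_v$.

For any $S\not\ni v$, define

$$\Phi_S(w)=E\big[E[X_v|X_{R_j\cup S}]^2\mid X[j]=w\big].$$

For $w\le w^+$, a monotone coupling shows that

$$0\le\Phi_S(w^+)-\Phi_S(w)\le2\big(M_v(w^+)-M_v(w)\big).$$

The excess error of the window $T$, given $w$, is $\Delta_T(w)=\Phi_{V\setminus v}(w)-\Phi_T(w)$. Hence

$$\Delta_T(w)\le\Delta_T(w')+4|M_v(W_1)-M_v(W_1')|+4\zeta_v .$$

By the choice of $T$, we have $\operatorname{Av}_vE\Delta_T(w')\le2\eta$. Apply Eq. (19) with $W_1$ in place of $W$ and with $e_v=E_U\Delta_T(w)$. The union $T_v$ of the selected windows satisfies Eq. (20).

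### C. Partial heating

Return to $W$ and $W'$ at scale $n_0$, and let $y$ be an independent uniform variable on $[0,\eta]$. For $u\in R\setminus R_{n_0}$, put

$$b_u=\log\frac{\theta_u}{1-\theta_u},\qquad b_u'=\log\frac{\theta_u'}{1-\theta_u'}+y .$$

Set $b_u=b_u'=0$ on $R_{n_0}$. For $c\in\mathbb R^R$, let $\pi_c$ be the product law on $R$ with log-odds $c$, and define

$$\nu_c(x)=\frac1{Z_c}\,\mu(x)\left[\frac{\pi_c(x_R)}{\mu_R(x_R)}\right]^\kappa .$$

Hölder's inequality gives $Z_c\le1$.

The marginal of $\nu_c$ on $R$ is proportional to $\mu_R^{1-\kappa}\pi_c^\kappa$, which is ferromagnetic. Its conditional law given $X_R$ is that of $\mu$. So increasing functions are positively correlated under $\nu_c$, although $\nu_c$ itself need not satisfy Eq. (1). In particular, $\nu_c$ increases stochastically with $c$.

*Entropy estimates.* For any law $\rho$,

$$D(\rho\|\nu_c)-\log Z_c=D(\rho\|\mu)-\kappa D(\rho_R\|\mu_R)+\kappa D(\rho_R\|\pi_c). \tag{21}$$

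Pair the four fields $c=b,\ b',\ b\vee b',\ b\wedge b'$ with the processes

$$x^W,\qquad x^{W'},\qquad x^W\vee x^{W'},\qquad x^W\wedge x^{W'},$$

and with the profiles $\theta^c=\theta,\ \theta',\ \theta\vee\theta',\ \theta\wedge\theta'$.

Let $\rho$ be the law of the paired process. Lemma 2 gives $D(\rho\|\mu)\le Cn_0$. By Eq. (17), its thresholds on $R\setminus R_{n_0}$ differ from the means of $\pi_c$ by $O(\eta)$ in mean square. Applying Lemma 2 on $R$ therefore gives $E\,D(\rho_R\|\pi_c)\le C\eta n$.

Both terms on the left of Eq. (21) are nonnegative. With $\mu_W=\mu(\cdot|W)$, we conclude that

$$E\,D(\mu_W\|\nu_b)\le C\eta\kappa n,\qquad E[-\log Z_c]\le C\eta\kappa n. \tag{22}$$

Now let $c$ be one of the four fields, and let $\rho$ be any random law with $D(\rho\|\nu_c)\le\sqrt\eta\,\kappa n$. Since $\kappa\le1/2$, the right side of Eq. (21) is at least $\kappa[D(\rho\|\mu)+D(\rho_R\|\pi_c)]$. Both of these entropies therefore have mean at most $C\sqrt\eta\,n$. It follows that

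$$E\operatorname{Av}_va_v\rho(X_v)=E\operatorname{Av}_va_v\theta_v^c+O(\eta^{1/4}). \tag{23}$$

To see this, condition on $R_{n_0}$, $W$, $W'$ and the grid, which fixes $a$ and $\theta^c$. Lemma 1, applied outside $R_{n_0}$, replaces the left side by an average over $R$. Pinsker's inequality replaces $\rho(X_u)$ by $\theta_u^c$ in that average. Averaging over $R$ gives the right side.

*The reference predictor.* Write $\nu'=\nu_{b'}$. For $v\notin R$, put $B=R\cup T_v\cup\{v\}$, and consider the following law on $\{0,1\}^B$:

$$\tilde\nu(x_B)\propto\mu_B(x_B)^{1-\kappa}\,\pi_{b'}(x_R)^\kappa .$$

This law is ferromagnetic and $\gamma/3$-regular. Its density relative to $\nu'_B$ is proportional to $\mu(x_{B\setminus R}|x_R)^{-\kappa}$. By the choice of $\kappa$,

$$e^{-\eta}\le\tilde\nu/\nu'_B\le e^\eta. \tag{24}$$

We have $\partial_y\tilde\nu(X_v)=\kappa\sum_{u\in R}\operatorname{Cov}_{\tilde\nu}(X_v,X_u)$. So the susceptibility of $v$ under $\tilde\nu$ has mean over $y$ at most $\chi_0=|T_v|+1+1/(\kappa\eta)$.

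Choose a window $S$ by Lemma 3 when this susceptibility is at most $\chi_0/\eta$, and take $S=\emptyset$ otherwise. Define

$$f_v=\tilde\nu(X_v|X_S).$$

This is an increasing function of boundedly many bits other than $v$, and it does not depend on $W$.

The log-odds of $\tilde\nu(X_v|X_{B\setminus v})$ are $1-\kappa$ times those of $g_v$. Lemma 3 and Eq. (24) thus give

$$E_y\,\nu'(|f_v-g_v|)\le C\sqrt\eta. \tag{25}$$

Let $\rho$ have an increasing density $\Lambda$ with respect to $\nu'$. Then

$$\rho(g_v)\le\rho(X_v),\qquad\rho(f_v)\le e^{2\eta}\rho(X_v). \tag{26}$$

The first inequality is the FKG inequality given $X_{R\cup T_v}$. For the second, $\bar\Lambda=\mu(\Lambda|X_B)$ is increasing, so the FKG inequality given $X_S$ yields $\tilde\nu(\bar\Lambda f_v)\le\tilde\nu(\bar\Lambda X_v)$. Equation (24) transfers this to $\nu'$. The essential point is that Eq. (26) does not deteriorate as $S$ grows.

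### D. Transfer to the true law

Let $\lambda=\sqrt\eta\,\kappa n/N$, and define

$$\Psi=\sum_{v\notin R}a_v(f_v\vee g_v),\qquad\nu^+\propto e^{\lambda\Psi}\nu_{b\vee b'} .$$

The function $\Psi$ is increasing and lies in $[0,N]$. Hence $\nu^+$ has an increasing density with respect to $\nu'$, and $D(\nu^+\|\nu_{b\vee b'})\le\lambda N=\sqrt\eta\,\kappa n$.

By the entropy inequality (4), stochastic ordering and convexity in $\lambda$,

$$\lambda\mu_W(\Psi)-D(\mu_W\|\nu_b)\le\log\nu_b(e^{\lambda\Psi})\le\log\nu_{b\vee b'}(e^{\lambda\Psi})\le\lambda\nu^+(\Psi).$$

Since $f_v\wedge g_v$ is increasing and $\nu'(g_v)=\nu'(X_v)$, Eq. (26) gives

$$\nu^+(f_v\vee g_v)\le\nu^+(f_v+g_v)-\nu'(f_v\wedge g_v)\le2\nu^+(X_v)-\nu'(X_v)+\nu'(|f_v-g_v|)+C\eta .$$

Combine these two inequalities. Use Eqs. (22) and (25), apply Eq. (23) to $\nu^+$ and $\nu'$, and subtract $\mu_W(g_v)=\theta_v$. Since $2(\theta_v\vee\theta_v')-\theta_v'-\theta_v=|\theta_v-\theta_v'|$, we obtain

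$$\frac1NE\sum_{v\notin R}a_v\,\mu_W\big((f_v-g_v)_+\big)\le E\operatorname{Av}_va_v|\theta_v-\theta_v'|+C\eta^{1/4}\le C\varepsilon^3 .$$

The same argument with 0 and 1 exchanged, and with $b\wedge b'$, bounds $(g_v-f_v)_+$.

Apply Eq. (19) to $e_v=\mu_W(|f_v-g_v|)$. For each $v$, it gives at most $2/\varepsilon$ bounded-window predictors, one for each cell. The predictor belonging to the cell of $\theta_v$ approximates $g_v$ with average absolute error $O(\varepsilon)$.

Select the cell by $\hat\theta_v$ instead. Because the grid is randomly shifted, Eq. (18) shows that this changes the cell with average probability at most $C\sqrt\eta/\varepsilon$.

The resulting predictor reads boundedly many bits other than $v$. By Eq. (20), it approximates $p_v$ with average squared error $O(\varepsilon)$. Fix an order and a grid for which this holds, and replace the predictor by the conditional mean given its window. Since $\varepsilon$ was arbitrary, Theorem 3 holds for $\gamma$-regular laws, with $K=K(\varepsilon,\gamma)$.

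### E. Removal of regularity

Let $X$ be any ferromagnetic vector of bits. Obtain $Y$ by flipping each bit independently with probability $\gamma\le1/4$. Then $(X,Y)$ is ferromagnetic and $Y$ is $\gamma$-regular.

Let $R$ contain each index independently with probability $1/2$. Equations (2) and (3) give

$$\sum_vE\big(p_v-E[X_v|Y_{V\setminus v}]\big)^2\le4E\operatorname{Cov}\Big(\sum_{v\notin R}X_v,\ \sum_{u\in R}X_u\ \Big|\ Y_R\Big)\le C_0\sqrt\gamma\,N,$$

with $C_0$ absolute. For the last step, $\sum_{u\in R}(Y_u-\gamma)/(1-2\gamma)$ estimates the first sum with mean square error $O(N)$ and the second with error $O(\gamma N)$. The bound then follows from the Cauchy–Schwarz inequality.

Choose $\gamma$ small in terms of $\varepsilon$, and apply the regular case to $Y$. For $S\not\ni v$ we have $E[Y_v|Y_S]=\gamma+(1-2\gamma)E[X_v|Y_S]$. Moreover, $X_S$ predicts $X_v$ at least as well as $Y_S$ does. The windows obtained for $Y$ therefore prove Theorem 3. ∎

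## VI. Construction of the filter

### A. Proof of Theorem 1

**Reduction to regular bits.** For channel (a), let $B=\tau$. For (b) and (c), obtain $B$ by flipping the received bits independently with a small probability $\gamma\le1/4$. These flips are auxiliary and are not part of the final filter.

Each channel factor is log-supermodular, because threshold bits are increasing functions. The joint law of $(\xi,\tau,B)$ is therefore ferromagnetic, and $B$ is regular. Write $B_i$ for the block of bits at pixel $i$.

There are bounded functions $\varphi_k$ with

$$E[\varphi_k(B_i)|\xi_i]=\mathbf 1\{\xi_i=k\}. \tag{27}$$

For (a) and (b), one bit per level gives an unbiased estimate of $\xi_{i,k}$. For (c), fix $Q-1$ thresholds. The resulting $Q\times Q$ matrix of interval probabilities is invertible, since the Gaussian kernel is strictly totally positive. The bounds on $\varphi_k$ remain valid when thresholds are added and $\gamma$ is decreased.

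For (b) and (c) we must show that little is lost by using $B$. Reveal the received numbers $\tau_a$ one at a time. The posterior mean of $\xi_i$ is increasing in $\tau_a$, with derivative bounded by a constant $C$ depending on $Q$ and the channel. By the FKG inequality and Eq. (2), the variance removed by $\tau_a$ is at most $CE\operatorname{Cov}(\xi_i,\tau_a|B)$. Hence

$$\sum_iE\big(E[\xi_i|\tau]-E[\xi_i|B]\big)^2\le C\Big[E\operatorname{Var}\Big(\sum_i\xi_i\Big|B\Big)\;E\operatorname{Var}\Big(\sum_a\tau_a\Big|B\Big)\Big]^{1/2}. \tag{28}$$

The first variance is $O(N)$ by Eq. (27).

For the second, fix $\eta>0$. With enough thresholds and then a small enough $\gamma$, a function of $B_i$ estimates the sum of the numbers received at $i$ with mean square error at most $\eta$, for each value of $\xi_i$. Remove its conditional bias using the $\varphi_k$. The errors are then independent and centered given $\xi$, so the second variance is $O(\eta N)$. Thus Eq. (28) is $O(\sqrt\eta\,N)$. Fix the thresholds and $\gamma$ so that this is as small as required.

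**The windows.** Let $B_{-i}$ denote all blocks except $B_i$. The single-bit conditional probabilities, evaluated at all possible values of $B_i$, determine the law of $B_i$ given $B_{-i}$ by taking ratios. That law determines $P(\xi_i=k|B_{-i})$ by Eq. (27). Bayes' formula then gives $E[\xi_i|B]$.

By regularity, all these operations are Lipschitz, with constants independent of $N$ and the prior. Each value of $B_i$ also has conditional probability bounded below. Mean errors in the single-bit predictions therefore control the errors at every value of $B_i$.

Apply Theorem 3 to $B$ with sufficiently high accuracy. Let $S_i$ consist of $i$ and all pixels meeting the windows of its bits. Then $E[\xi_i|B]$ is approximated, on average over $i$, by a function of $B_{S_i}$.

Let $\hat m_i$ be the conditional mean of $\xi_i$ given the received bits of $S_i$, without the auxiliary flips. It predicts $\xi_i$ at least as well. With $m_i=E[\xi_i|\tau]$, the quantity $N^{-1}\sum_iE(m_i-\hat m_i)^2$ can therefore be made arbitrarily small.

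**The filter.** The function $\hat m_i$ is increasing on the possible patterns of received bits. So the indicators $F_{i,k}=\mathbf 1\{\hat m_i\ge k-1/2\}$ extend to nested nondecreasing Boolean functions, and their sum is $\Omega(\hat m_i)$. Finally,

$$H_{\rm D}-H_{\rm D}^{\rm opt}=\frac1N\sum_iE\big[(m_i-\Omega(\hat m_i))^2-(m_i-\Omega(m_i))^2\big]\le\frac{2Q}N\sum_iE|m_i-\hat m_i| .$$

This proves Theorem 1. ∎

### B. Proof of Theorem 2

We combine greedy selection, as in Refs. [9,10], with unbiased estimation of the loss, as in Ref. [7].

The receiver forms $B$ from each degraded image. Let $\varepsilon'$ be the accuracy of bit prediction required in Sec. VI A. Put $K=K(\varepsilon'/2)$ and $\eta=\varepsilon'/(6K)$, and define

$$c_v(u|S)=E\operatorname{Cov}(B_v,B_u|B_S),$$

where $u$ and $v$ now index bits.

For $|S|\le\eta^{-2}$, this is a uniformly continuous function of the joint law of boundedly many bits. By Hoeffding's inequality and a union bound, $O(\log(2N/\delta))$ images estimate all these numbers within $\eta$, with probability at least $1-\delta/2$.

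For each $v$, start with $S=\emptyset$. While some $u\ne v$ has estimated $c_v(u|S)\ge2\eta$, add it to $S$. Each addition lowers $E\operatorname{Var}(B_v|B_S)$ by at least $4\eta^2$, so the procedure stops within $\eta^{-2}$ rounds.

At the end, all true values are at most $3\eta$. By Eq. (3), adding the window of Theorem 3 would improve the prediction by at most $3\eta K=\varepsilon'/2$. The selected windows therefore have accuracy $\varepsilon'$. Finding them takes $O(N^2m)$ operations.

Form the pixel windows $S_i$ as before. By Eq. (27), the joint law of $\xi_i$ and the received bits of $S_i\setminus i$ can be estimated from degraded images alone. The bits at $i$ follow the known channel. The error of every filter on $S_i$ can thus be estimated to any fixed accuracy from the same order of samples.

There are boundedly many generalized stack filters on each window. Choosing the one with the smallest estimated error proves Theorem 2. ∎

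## VII. Summary and discussions

For every ferromagnetic prior and the three channels considered, threshold division followed by bounded nondecreasing Boolean functions comes arbitrarily close to Bayesian restoration. Channel (c) covers decomposition after reception. The filter can be learned from degraded images when the channel is known, without estimating the temperature or the couplings.

Theorem 3 has two further consequences for all ferromagnetic laws on bits. First, Eq. (3) gives

$$\operatorname{Av}_v\operatorname{Var}p_v\le\varepsilon+K(\varepsilon)\operatorname{Av}_v\max_{u\ne v}\operatorname{Cov}(X_u,X_v).$$

Thus context can be useful for a positive fraction of the bits only if many bits have an appreciably correlated partner. Unlike the classical bounds for associated variables [20], this requires no control of a sum of covariances.

Second, apply Theorem 3 to each initial segment of a random order. The last bit of a segment is uniform within it. For $\varepsilon\le1/4$, the inequality $|H(a)-H(b)|\le H(|a-b|)$ and concavity then give an order and sets $S_v$ of at most $K(\varepsilon)$ earlier bits with

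$$\sum_vH(X_v|X_{S_v})\le H(X)+H(\sqrt\varepsilon)\,N .$$

Every such law is therefore close, in relative entropy per bit, to a Bayesian network of bounded in-degree.

Two restrictions cannot be dropped.

- **Averaging over pixels.** One spin may be coupled to all the others with strength $N^{-1/4}$. It is then recoverable from the whole image, while any bounded set of other pixels reveals almost nothing about it.
- **Ferromagnetism.** Take the uniform law on a random binary linear code of fixed positive rate below the capacity of channel (a). With high probability, the Bayes error tends to zero while every bounded set of pixels consists of independent fair bits.

The windows need not be geometric neighborhoods, and we do not claim optimality for classical stack filters that apply one Boolean function separately at every level. The iteration in Sec. V A makes our bound on $K$ a tower of exponentials. Determining the true growth of $K$ with $1/\varepsilon$ remains open.
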